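\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\renewcommand{\O}{\mathcal O}
\newcommand{\En}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Reaching time and critical gain in the sliding mode control of the heat equation with linear multiplicative white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
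We study the time $\tau$ at which the relay feedback $-\alpha\,\mathrm{sgn}\,X$ brings the one dimensional equation $dX=\frac12\Delta X\,dt+X\,dW$, driven by space-time white noise, to the sliding manifold $X=0$. For the initial state $1$ on an interval of length $L\to\infty$, we prove that $\tau/\log L\to36\sqrt3$ in probability for every fixed gain $\alpha>0$, and that there is a sharp transition at gains of order $\log^2L$. If $\alpha\to\infty$ and $\kappa\sqrt\alpha/\log L\to\theta$, where $\kappa$ is the value of a deterministic control problem, then $\tau\sim36\sqrt3\,(1-\theta)\log L$ for $\theta<1$, while $\alpha\tau$ has a finite positive limit for $\theta>1$. On the whole line, for nonzero, nonnegative, bounded data with compact support, $\P(\tau>t)=\exp(-t/(36\sqrt3)+o(t))$ for every positive gain.
\end{abstract}

\section{Introduction}

The subject of this paper is the closed loop system
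\begin{equation}\label{eq}
\begin{array}{ll}
dX-\frac12\Delta X\,dt+\alpha\Sgn(X)\,dt\ni\sigma X\,dW&\text{in }(0,\infty)\times\O,\\
X=0&\text{on }(0,\infty)\times\partial\O,\\
X(0,\xi)=x(\xi)\ge0,&\xi\in\O.
\end{array}
\end{equation}
Here $\O$ is a bounded open interval or the real line, $W$ is a space-time white noise and $\alpha$ is the feedback gain. The Filippov map $\Sgn$ is given by $\Sgn(r)=r/|r|$ for $r\ne0$ and $\Sgn(0)=[-1,1]$. The sliding manifold is $\{X=0\}$ and the reaching time is
\[
\tau=\inf\{t>0: X(t)\equiv0\}.
\]

Sliding modes for stochastic heat equations with discontinuous feedback were considered by Barbu, Bonaccorsi and Tubaro \cite{BBT}. Equation \eqref{eq} is their closed loop system with switching function $g(r)=r$ and a linear noise coefficient. We give all the modes of $W$ the same weight, so that the noise does not depend on $\O$. They work with $H^1_0$-valued solutions, and the bound for $\P(\tau>t)$ stated in \cite[Theorem 4.3]{BBT} decays at best like $(\alpha t)^{-1}$. White noise is too rough for that framework, and we do not use their results.

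We ask \emph{how large the gain must be in terms of the size of the domain}. Let $\O=(0,L)$ and $x=1$. Without noise one has $\tau\le1/\alpha$ for every $L$. For $\sigma=1$ the answer is quite different. We prove in Theorem \ref{main} that, in probability as $L\to\infty$,
\[
\tau\sim36\sqrt3\,\log L\qquad\text{for every fixed }\alpha>0.
\]
Raising the gain has no effect on this first order term until $\alpha$ is of order $\log^2L$. There is a constant $\kappa\in(0,\infty)$, defined in \eqref{kappa}, such that for $\alpha=(\theta\kappa^{-1}\log L)^2$
\[
\tau\sim36\sqrt3\,(1-\theta)\log L\quad\text{if }0<\theta<1,\qquad
\tau\sim T_\theta/\alpha\quad\text{if }\theta>1,
\]
with $1\le T_\theta<\infty$. Thus $\tau$ drops from order $\log L$ to order $\log^{-2}L$ as $\theta$ crosses $1$. The two constants have different origins. A fluctuation which escapes from a strong relay near a given point has probability roughly $e^{-\kappa\sqrt\alpha}$. Once it has escaped, it lasts for a time $t$ with probability roughly $e^{-t/(36\sqrt3)}$, whatever the gain.

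For $\alpha=0$, equation \eqref{eq} is the parabolic Anderson model, whose nonzero solutions stay strictly positive \cite{M}. Its peaks and its decay on long intervals are studied in \cite{CJK}, \cite{KKM}. The Lyapunov exponents of its fractional moments were computed by Das and Tsai \cite{DT}, and for general data by Ghosal and Lin \cite{GL}. Their formula, recalled in \eqref{GL}, is the source of the number $36\sqrt3$. Small noise large deviations for this linear equation are proved in \cite{LT}. Finite time extinction or shrinking of supports is known for other stochastic equations; see \cite{G} for singular diffusion and \cite{HKY} for sublinear noise. We know of no earlier result giving the exact asymptotics of $\tau$, or a critical gain, for an equation such as \eqref{eq}.

Several devices are borrowed. The maximum principle in Lemma \ref{stab} follows the treatment of reflected equations in \cite{NP}, \cite{DP}. The exponential functional in Theorem \ref{slide} comes from the theory of superprocesses (see \cite{I} and \cite[Lemma 7.1]{MMQ}). Lemma \ref{small} uses the weak convergence method of \cite{BD}, \cite{BDM}. A survival rate given by the minimum of a moment exponent is familiar for weakly subcritical branching processes in random environment \cite{GKV}, and the use of many independent subintervals is in the spirit of \cite{CJK}.

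In Section 2 we solve \eqref{eq} and show that it has a sliding mode. Section 3 is devoted to $\kappa$, Section 4 to the tail of $\tau$, and Section 5 to the main theorem.

\paragraph{Notation}
The norm of $L^p$ is $|\cdot|_p$, and $\langle\cdot,\cdot\rangle$ is the integral of the product in space. Functions on $\O$ are extended by zero, and one white noise on $(0,\infty)\times\R$, with filtration $(\F_t)$, serves for all domains. We denote by $S_t$ the Dirichlet semigroup of $\frac12\Delta$ on $\O$ and by $G_t(\xi,y)$ its kernel, with $G_t=0$ for $t\le0$. We put
\[
G*\varphi(t,\xi)=\int_0^t\!\!\int_\O G_{t-s}(\xi,y)\varphi(s,y)\,dy\,ds,
\]
and $G\diamond\varphi$ is the same integral with $W(ds\,dy)$ in place of $dy\,ds$ (see \cite{W}). Finally,
\begin{gather*}
\|\varphi\|_{t,z}=\sup_{0<s\le t,\ \xi\in\O}\frac{|\varphi(s,\xi)|}{\cosh(\xi-z)},\qquad
\En(h)=\frac12\int_0^\infty\!\!\int_\R h^2\,d\xi\,dt,\\
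B_\ell=\ell^2\,\one_{[-\ell,\ell]},\qquad \chi=\one_{[0,1]}.
\end{gather*}
The letters $c$, $C$ stand for positive constants which may change from line to line.

\section{Strong solution and sliding mode for equation \eqref{eq}}

In this section $\alpha,\sigma\ge0$, and $x$ is a nonnegative $\F_0$-measurable field with $\sup_\xi\E\,x(\xi)^q<\infty$ for all $q\ge1$. Random data are needed only to restart the equation.

\begin{Definition}
A solution to \eqref{eq} is an adapted field $X$, continuous on $(0,\infty)\times\O$, with $\sup_{t\le T,\,\xi}\E|X(t,\xi)|^q<\infty$ for all $T$ and $q\ge1$, such that
\[
X=Sx-\alpha\,G*\eta+\sigma\,G\diamond X
\]
for a predictable field $\eta$ satisfying $\eta\in\Sgn(X)$ a.e. For $\alpha=0$ the solution is denoted by $Z$.
\end{Definition}

We recall three standard estimates, valid for $t,t'\le T$ and $q\ge8$ with constants independent of $\O$ and $z$:
\begin{gather}
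\int_0^\infty\!\!\int|G_{t-s}(\xi,y)-G_{t'-s}(\xi',y)|^2\,dy\,ds\le C(|t-t'|^{1/2}+|\xi-\xi'|),\label{inc}\\
\|G*(h\varphi)\|_{t,z}^2\le C\,\En(h)\int_0^t(t-s)^{-1/2}\|\varphi\|_{s,z}^2\,ds,\label{CS}\\
\E\|G\diamond\varphi\|_{t,z}^q\le C\int_0^t\sup_y\E|\varphi(s,y)|^q\,ds.\label{fact}
\end{gather}
The first follows by Fourier expansion. Since $G$ is dominated by the Gaussian kernel, the second follows from the Cauchy--Schwarz inequality, and the third from the factorization method \cite{DZ} in $L^q(\cosh^{-q}(\xi-z)\,d\xi)$.

For $\delta>0$ let $f_\delta(r)=\max(-1,\min(1,r/\delta))$, and let $f_0=\Sgn$.

\begin{Lemma}\label{stab}
Let $\En(h)\le N$ and $\delta_1,\delta_2\in[0,\delta]$. Suppose that
\[
u_i=w_i+G*(hu_i)-\alpha\,G*\eta_i,\qquad\eta_i\in f_{\delta_i}(u_i)\ \text{a.e.},\qquad i=1,2,
\]
and $\|u_1-u_2\|_{T,z}<\infty$. Then, with $C=C(T,N)$,
\[
\|u_1-u_2\|_{t,z}\le C(\|w_1-w_2\|_{t,z}+\delta),\qquad t\le T.
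\]
\end{Lemma}

\begin{proof}
Let first $h=0$. For $a>\|w_1-w_2\|_{t,z}$ put
\[
D(s,\xi)=-\alpha\,G*(\eta_1-\eta_2)(s,\xi)-2\delta-a\,e^{s/2}\cosh(\xi-z),\qquad s\le t.
\]
Where $D>0$ we have $u_1-u_2>2\delta$. There either $u_1>\delta$ or $u_2<-\delta$, so $\eta_1\ge\eta_2$ and $(\partial_s-\frac12\Delta)D\le0$. The convolution is bounded and continuous, vanishes on the parabolic boundary, and has $\partial_s$ and $\Delta$ locally in $L^2$. In particular $D^+$ has compact support in $(0,t]\times\O$. Multiplying by $D^+$ and integrating, we get $D^+=0$. Exchanging the indices proves the claim for $h=0$. In general, we include $G*(hu_i)$ in $w_i$ and apply \eqref{CS} and the singular Gronwall lemma.
\end{proof}

\begin{Proposition}\label{well}
Equation \eqref{eq} has a unique solution. It is a measurable function of $x$ and of the restriction of $W$ to $\O$. Moreover:
\begin{itemize}
\item[(i)] $X\ge0$, and one can take $\eta\ge0$. The solution is nondecreasing in $x$ and in $\O$, and nonincreasing in $\alpha$.
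\item[(ii)] If $x\le x'$, the corresponding solutions satisfy $\E(X'-X)(t)\le S_t\E(x'-x)$.
\item[(iii)] Let $x$ be deterministic, $R_n\to\infty$ and $\sigma_n\to\sigma$. For each $t>0$, the solutions $Z(t)$ on $(-R_n,R_n)$ with coefficient $\sigma_n$ converge, locally uniformly in probability, to the solution $Z(t)$ on $\R$ with coefficient $\sigma$.
\end{itemize}
\end{Proposition}

\begin{proof}
Let $X_\delta$ solve the equation with the Lipschitz function $f_\delta$ in place of $\Sgn$. For $\delta'\le\delta$, Lemma \ref{stab} and \eqref{fact} show that the finite quantity $m(t)=\sup_z\E\|X_\delta-X_{\delta'}\|_{t,z}^q$ satisfies
\[
m(t)\le C\delta^q+C\int_0^tm(s)\,ds.
\]
Hence $X_\delta$ converges to a field $X$. Let $\eta$ be a weak-star limit point of $f_\delta(X_\delta)$ among bounded predictable fields. Then $|\eta|\le1$ and $\eta=X/|X|$ a.e. on $\{X\ne0\}$, so $X$ is a solution. The same estimate with $\delta'=0$ gives uniqueness.

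We need a continuity property of the Lipschitz equations. Suppose that kernels $G^n$, dominated by the Gaussian one, converge pointwise to $G$, and that $\sigma_n\to\sigma$. Suppose also that the initial terms are bounded in $L^2(\Omega)$ and converge there at each $(t,\xi)$. Then
\[
m(t)=\sup_\xi\limsup_n\E|X_\delta^n-X_\delta|^2(t,\xi)
\]
is locally bounded, and Fatou's lemma gives $m(t)\le C\int_0^t(t-s)^{-1/2}m(s)\,ds$. Thus $m=0$. Together with \eqref{inc} and Kolmogorov's criterion, this proves (iii).

Two equations with Lipschitz coefficients, the same noise coefficient, ordered drifts and ordered continuous data have ordered solutions; see \cite{DP} for an interval and \cite{S} for the line. By the continuity property this extends to our data. It gives (i) for $X_\delta$, except for the dependence on $\O$. If $\O\subset\O'$, add the drift $-n\min(1,\dist(\xi,\O))X_\delta$ to the equation on $\O'$. This lowers the solution. By the Feynman--Kac formula, the kernels which include this killing term decrease to the Dirichlet kernel of $\O$. The continuity property therefore gives monotonicity in $\O$.

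For $X_\delta$, assertion (ii) follows by taking expectations, because $f_\delta(X'_\delta)\ge f_\delta(X_\delta)$. Finally we let $\delta\to0$.
\end{proof}

We shall often \emph{restart} the equation. For fixed $s$ and $A\in\F_s$, the field $\one_AX(s+\cdot)$ is the solution with datum $\one_AX(s)$ and shifted noise. So on the event $\{X(s)\ge y\}$, with $y$ deterministic, $X(s+\cdot)$ dominates a copy of the solution from $y$ on any given subinterval, and this copy is independent of $\F_s$. Lower bounds for the probabilities of successive steps can therefore be multiplied.

There are two scalings. For $c,\ell>0$, with a rescaled white noise in the second case,
\begin{equation}\label{scale}
\begin{array}{ll}
cX&\text{solves \eqref{eq} with parameters }(c\alpha,\sigma,\O),\\
\ell^{-2}X(\ell^2t,\ell\xi)&\text{solves \eqref{eq} with parameters }(\alpha,\sigma\sqrt\ell,\ell^{-1}\O).
\end{array}
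\end{equation}
Also, suppose that $\sigma\le1$ and $Y=Sx-G*g+\sigma G\diamond Y$, where $Y$ has bounded moments and $|G*g|\le b$ up to time $T$ for a constant $b$. Then \eqref{fact} and Gronwall's lemma give
\begin{equation}\label{pert}
\E\|Y-Z\|_{T,z}^q\le C(T,q)\,b^q.
\end{equation}

The basic sliding mode result is the following.

\begin{theorem}\label{slide}
Let $\alpha,\sigma>0$. Almost surely $X(t)\equiv0$ for all $t>0$ with $t\ge\tau$, and
\begin{equation}\label{mass}
\P(\tau>t)\le\frac{2\,\E|x|_1}{\alpha\sigma^2t^2},\qquad t>0.
\end{equation}
Moreover, for every compact interval $J$ of positive length,
\begin{equation}\label{local}
\P(X(t)\not\equiv0\text{ on }J)\le\frac{98}{\alpha\sigma^2}\int\frac{\E\,x(\xi)}{(t+\dist(\xi,J)^2)^2}\,d\xi.
\end{equation}
\end{theorem}

The relay removes mass quickly when the support is large, and the noise makes the mass fluctuate strongly when it is concentrated. The proof combines the two effects, and so the constants do not depend on $\O$.

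\begin{proof}[Proof of Theorem \ref{slide}]
Let $\varphi$ be the positive first Dirichlet eigenfunction if $\O$ is bounded, and $\varphi=1/\cosh$ otherwise. Since $\varphi''\le\varphi$, the process $e^{-t}\langle X(t),\varphi\rangle$ is a continuous nonnegative supermartingale. It stays at zero once it gets there, which is the first assertion.

For the estimates we may take $\O=\R$, by comparison. For $\nu,\delta>0$ and $s\le t$ put
\[
\psi(s,\xi)=K\big(t+\delta-s+\nu\dist(\xi,J)^2\big)^{-2},\qquad K=\frac{2(1+6\nu)^2}{\alpha\sigma^2}.
\]
Differentiation gives, almost everywhere,
\[
\partial_s\psi+\tfrac12\Delta\psi\le(2+12\nu)K^{-1/2}\psi^{3/2}=\sigma\sqrt{2\alpha}\,\psi^{3/2}.
\]
On the other hand $\eta\ge0$, and $\eta=1$ where $X>0$. The inequality between the arithmetic and geometric means therefore yields
\[
\alpha\eta\psi+\tfrac12\sigma^2X^2\psi^2\ge\sigma\sqrt{2\alpha}\,X\psi^{3/2}.
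\]
The function $\psi$ is $C^1$ with Lipschitz gradient, and $\psi$, $\partial_s\psi$, $\Delta\psi$ are $O((1+|\xi|)^{-4})$. So it is an admissible test function. By It\^o's formula for $Y_s=\langle X(s),\psi(s)\rangle$, the drift of $1-e^{-Y_s}$ is
\[
e^{-Y_s}\int\Big(X(\partial_s\psi+\tfrac12\Delta\psi)-\alpha\eta\psi-\tfrac12\sigma^2X^2\psi^2\Big)\,d\xi\le0.
\]
Hence $\E(1-e^{-Y_t})\le\E Y_0$. Since $Y_t\ge K\delta^{-2}\int_JX(t)\,d\xi$, letting $\delta\to0$ gives
\[
\P(X(t)\not\equiv0\text{ on }J)\le K\int\frac{\E\,x(\xi)}{(t+\nu\dist(\xi,J)^2)^2}\,d\xi.
\]
For $\nu=1$ this is \eqref{local}. Letting $J\uparrow\R$ and then $\nu\to0$ we get \eqref{mass}.
\end{proof}

We shall also use the following facts about the linear equation on $\R$ (see \cite[Theorems 2.1, 2.5, Proposition 2.2 and Appendix A]{AJRS}). For $s<t$,
\[
Z(t,\xi)=\int\mathcal Z(t,\xi|s,y)Z(s,y)\,dy,
\]
where the random kernel $\mathcal Z$ is continuous, strictly positive, and depends only on the noise between times $s$ and $t$. Its law is invariant under translations and spatial reflection. For fixed $s,t$, it is also invariant under the exchange of $\xi$ and $y$.

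\section{The cost of escaping from the relay}

In this section $\alpha=1$. For $h\in L^2((0,\infty)\times\R)$ and bounded deterministic $x\ge0$, consider the controlled equation
\begin{equation}\label{det}
\partial_tu-\tfrac12\Delta u+\Sgn(u)\ni hu,\qquad u(0)=x,
\end{equation}
in the sense that $u=Sx+G*(hu)-G*\eta$ with $\eta\in\Sgn(u)$. Approximation by $f_\delta$ and Lemma \ref{stab} give a unique solution $u^h$ which is bounded on bounded time intervals. By \eqref{inc} it is continuous for $t>0$. The same lemma, with $w_2-w_1=G*((k-h)u^k)$, shows that
\begin{equation}\label{lip}
\sup_{t\le T,\ \xi}|u^h-u^k|\le C(T,N,|x|_\infty)\,|h-k|_2\qquad\text{if }\En(h),\En(k)\le N.
\end{equation}
For bounded $h$ and $\delta>0$ the classical comparison principle applies. By approximation, $u^h$ is nonnegative, and nondecreasing in $x$ and $\O$. By uniqueness, it stays at zero once it gets there. Under the second scaling in \eqref{scale}, $\En(h)$ is multiplied by $\ell$.

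For $\O=\R$ and $x=1$ we define the \emph{escape costs}
\begin{equation}\label{kappa}
\begin{aligned}
\kappa(T)&=\inf\{\En(h):u^h(T)\not\equiv0\},\\
\kappa&=\inf\{\En(h):u^h(t)\not\equiv0\text{ for all }t>0\}.
\end{aligned}
\end{equation}
Since $u^0=(1-t)^+$, we have $\kappa(T)=0$ for $T<1$.

For $0<\eps\le1$ let $v_\eps$ be the solution to \eqref{eq} with $\sigma=\sqrt\eps$. If $h$ is predictable and $\En(h)\le N$ a.s., let $v_\eps^h$ be obtained from $v_\eps$ by adding $\eps^{-1/2}h$ to the noise. By Girsanov's theorem,
\[
v_\eps^h=Sx+G*(hv_\eps^h)-G*\eta+\sqrt\eps\,G\diamond v_\eps^h,\qquad\eta\in\Sgn(v_\eps^h).
\]
The Girsanov density has all positive and negative moments, so $m(t)=\sup_\xi(\E|v_\eps^h(t,\xi)|^q)^{2/q}$ is locally bounded. The Cauchy--Schwarz and Burkholder inequalities give $m(t)\le C+C\int_0^t(t-s)^{-1/2}m(s)\,ds$ on $[0,T]$. Thus the moments are bounded uniformly in $\eps$ and $h$. Lemma \ref{stab} and \eqref{fact} now yield
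\begin{equation}\label{close}
\E\|v_\eps^h-u^h\|_{T,0}^8\le C(T,N,|x|_\infty)\,\eps^4.
\end{equation}

For deterministic $h$ and a measurable set $\Gamma$ of paths we have
\begin{equation}\label{CM}
\P(v_\eps^h\in\Gamma)\ge\tfrac12\quad\Longrightarrow\quad
\P(v_\eps\in\Gamma)\ge\pi_\eps(h):=\tfrac14\,e^{-\En(h)/\eps-\sqrt{8\En(h)/\eps}}.
\end{equation}
Indeed, $\P(v_\eps\in\Gamma)=\E[\one_\Gamma(v_\eps^h)\exp(-\eps^{-1/2}W(h)-\En(h)/\eps)]$ by the Cameron--Martin formula, and $\P(W(h)>2|h|_2)\le\frac14$.

\begin{Lemma}\label{small}
Let $x=1$ and $T,\rho>0$.
\begin{itemize}
\item[(i)] If $\O=\R$ and $0<N<\kappa(T)$, then $\E(v_\eps(T,0)-\rho)^+\le e^{-N/\eps}$ for all small $\eps$.
\item[(ii)] Let $h$ be deterministic, let $u^h$ be the solution on $\R$, and let $\Lambda>0$. There is $R$ such that, for all small $\eps$, the solution $v_\eps$ on $(-R,R)$ satisfies
\[
\P\big(|v_\eps(T)-u^h(T)|<\rho\text{ on }[-\Lambda,\Lambda]\big)\ge\pi_\eps(h).
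\]
\end{itemize}
\end{Lemma}

\begin{proof}
(i) For a bounded Borel functional $F$ of the noise up to time $T$, the representation of \cite{BD}, \cite{BDM} reads
\[
-\eps\log\E\,e^{-F(W)/\eps}=\inf_h\E\big[\En(h)+F(W+\eps^{-1/2}h)\big],
\]
the infimum being over predictable square integrable $h$. Take $N<N'<\kappa(T)$ and $F=N'\one_{\{v_\eps(T,0)\le\rho\}}$. Given $h$, let $k$ be $h$ switched off when its accumulated energy reaches $N'$. The expression in brackets is at least $N'$ unless $h=k$ and $v_\eps^k(T,0)>\rho$. Since $u^k(T)\equiv0$, this event has probability at most $C\eps^4$ by \eqref{close}. Therefore
\[
\P(v_\eps(T,0)>\rho)\le\E\,e^{-F/\eps}\le e^{-N'(1-C\eps^4)/\eps}.
\]
H\"older's inequality and the uniform moment bounds give (i).

(ii) The restriction of $u^h$ to $(-R,R)$ satisfies the integral equation on that interval with one more term $w$. This is the solution of the heat equation with zero initial datum and boundary values $u^h(t,\pm R)$. By the maximum principle, $|w|\le Ce^{t/2}\cosh\xi/\cosh R$ for $t\le T$. By Lemma \ref{stab}, the solution of \eqref{det} on $(-R,R)$ at time $T$ is within $\rho/2$ of $u^h(T)$ on $[-\Lambda,\Lambda]$ if $R$ is large. Now apply \eqref{close} and \eqref{CM} on $(-R,R)$.
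\end{proof}

The next lemma shows that it becomes cheaper to enlarge a bump as the bump grows.

\begin{Lemma}\label{steer}
{\rm(i)} Let $x\ge0$ be bounded and deterministic, with $|x|_1>0$, and let $A>0$. There are $R,C$ such that on $(-R,R)$
\[
\P\big(v_\eps(1)\ge A\one_{[-2,2]}\big)\ge e^{-C/\eps},\qquad0<\eps\le1.
\]
{\rm(ii)} There are $R_0,C_0$ with the following properties. For each $\ell\in(0,1]$ there is a time $s_\ell$ such that the solution to \eqref{eq} on $(-R_0,R_0)$ with $\sigma=1$ and $x=B_\ell$ satisfies
\[
\P(X(s_\ell)\ge B_1)\ge e^{-C_0/\ell}.
\]
For each $\ell>0$ there is $h$ with $\En(h)\le C_0/\ell$ such that the solution to \eqref{det} on $\R$ with $x=B_\ell$ is never identically zero.
\end{Lemma}

\begin{proof}
There are $R,c>0$ such that, for all $\sigma\in[0,1]$, the linear solution on $(-R,R)$ satisfies
\[
\P(Z(1)\ge2c\text{ on }[-2,2])\ge\tfrac34.
\]
Otherwise this would fail for $R=n$, $c=1/n$ and some $\sigma_n$. A convergent subsequence of $\sigma_n$ would then contradict Proposition \ref{well}(iii) and the strict positivity of $Z(1)$ on $\R$.

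Take $h=N\one_{(0,1)\times(-R,R)}$ and write $v_0^h=u^h$. For $0\le\eps\le1$ and $t\le1$, the field $Y=e^{-Nt}v_\eps^h$ solves
\[
Y=Sx-G*(e^{-Ns}\eta)+\sqrt\eps\,G\diamond Y.
\]
So \eqref{pert} applies with $b=1/N$. For $N$ large we have $ce^N\ge A$ and
\begin{equation}\label{push}
\P\big(v_\eps^h(1)\ge ce^N\text{ on }[-2,2]\big)\ge\tfrac12,\qquad0\le\eps\le1.
\end{equation}
By \eqref{CM} this proves (i).

Apply (i) with $x=B_1$, $A=4$ and $\eps=\ell\le1$. By \eqref{scale}, the solution on $(-R\ell,R\ell)$ with $\sigma=1$ and datum $B_\ell$ is above $B_{2\ell}$ at time $\ell^2$ with probability at least $e^{-C/\ell}$. We repeat this step at the scales $2^k\ell\le1$. Since $\sum_kC/(2^k\ell)\le2C/\ell$, we get the first part of (ii). For $\eps=0$, \eqref{push} and scaling give a control of energy $C/\ell$ which takes $B_\ell$ above $B_{2\ell}$, for any $\ell>0$. Using these controls successively at all scales $2^k\ell$ proves the second part.
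\end{proof}

\begin{theorem}\label{cost}
The function $\kappa(T)$ is positive and strictly increasing on $(1,\infty)$, and $\lim_{T\to\infty}\kappa(T)=\kappa<\infty$. Moreover, for all $\Lambda,\delta>0$ there are $h$ and $s$ such that, for $\O=\R$ and $x=1$,
\begin{equation}\label{bump}
\En(h)\le\kappa+\delta,\qquad u^h(s)\ge2B_\Lambda.
\end{equation}
\end{theorem}

\begin{proof}
Clearly $\kappa(T)$ is nondecreasing and $\kappa(T)\le\kappa$. Since $1\ge B_1$, Lemma \ref{steer}(ii) gives $\kappa\le C_0$.

Let $T>1$ and write $T=(1-r^2)^{-1}$ with $0<r<1$. By \eqref{lip} and $u^0(1)=0$, there is $c>0$ such that $\En(h)\le c$ implies $u^h(1)\le r^2$. Rescaling by $r$ lowers the energy, so we can iterate:
\[
u^h(1+r^2+\dots+r^{2k-2})\le r^{2k},\qquad k\ge1.
\]
Thus $u^h(T)\equiv0$, and $\kappa(T)\ge c$.

Scaling and comparison also give the implication
\begin{equation}\label{kill}
u^h(s)\le\ell^2,\quad\ell\,\En(h\one_{(s,s+2\ell^2)})<\kappa(2)\quad\Longrightarrow\quad u^h(s+2\ell^2)\equiv0.
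\end{equation}
Let $1<T<T'$, and choose $\ell$ with $2\ell^2\le T'-T$ and $\ell(\kappa+1)<\kappa(2)$. If $\En(h)\le\kappa+1$ and $u^h(T')\not\equiv0$, then $\sup u^h(T)>\ell^2$ by \eqref{kill}. By \eqref{lip} there is $\rho\in(0,1)$, independent of $h$, with $u^{\rho h}(T)\not\equiv0$. Hence $\kappa(T)\le\rho^2\kappa(T')<\kappa(T')$.

Put $\kappa'=\lim_{T\to\infty}\kappa(T)$ and let $\delta\le1$. Take $\ell>1$, an integer $n>\ell(\kappa+1)/\kappa(2)$, and $h$ with $\En(h)\le\kappa'+\delta$ and $u^h(2n\ell^2)\not\equiv0$. One of the $n$ consecutive time intervals of length $2\ell^2$ satisfies the energy condition in \eqref{kill}. Therefore
\[
A:=\sup_{t\le2n\ell^2,\ \xi}u^h(t,\xi)>\ell^2.
\]
After translating $h$ in space, we have $u^h(s_0,0)\ge A/2$ for some $s_0\le2n\ell^2$.

Write the integral equation from time $(s_0-1)^+$ to time $s_0$. The initial term is either constant or $A$-Lipschitz, the relay term is $C$-Lipschitz, and the control term is estimated by \eqref{inc}. This gives
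\[
|u^h(s_0,\xi)-u^h(s_0,0)|\le CA|\xi|^{1/2},\qquad|\xi|\le1,
\]
where $C$ depends only on $\kappa$. So $u^h(s_0)\ge A/4$ on $[-c,c]$, with $c$ independent of $\ell$. Replace $h$ by zero after time $s_0$. On $[-\Lambda,\Lambda]$ we then have
\[
u^h(s_0+\Lambda^2)\ge S_{\Lambda^2}u^h(s_0)-\Lambda^2\ge c(\Lambda)\,\ell^2-\Lambda^2\ge2\Lambda^2,
\]
provided $\ell$ was chosen large. This is \eqref{bump}, even with $\kappa'$ in place of $\kappa$. Continuing with the control of Lemma \ref{steer}(ii), we get $\kappa\le\kappa'+\delta+C_0/\Lambda$. As $\delta$ and $\Lambda$ are arbitrary, $\kappa=\kappa'$.
\end{proof}

Lemma \ref{small}(i) says only that the solution is unlikely to exceed a fixed positive level. We now remove this level without loss in the exponent. Let $X^a$ be the solution on $\R$ with $\alpha=\sigma=1$ and constant datum $a>0$. It is stationary in space. Put
\[
m(a,t)=\E X^a(t,0),\qquad V_a=\max_{0\le\xi\le1}X^a(2,\xi).
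\]

\begin{Lemma}\label{first}
{\rm(i)} If $1<T<T'$ and $0<N<\kappa(T)$, then $m(\eps^2,T'\eps^2)\le e^{-N/\eps}$ for all small $\eps$.

{\rm(ii)} Let $0<p<1$. Then $\E V_a^p\le Ca^p$ for all $a>0$. If $0<N<\kappa$, then $\E V_a^p\le e^{-N/\sqrt a}$ for all small $a$.
\end{Lemma}

\begin{proof}
The function $m(a,\cdot)$ is nonincreasing and at most $a$, because $\eta\ge0$. Restart at time $s$ and apply Proposition \ref{well}(ii) to the data $\min(X^a(s),b)$ and $X^a(s)$. Together with comparison, this gives
\[
m(a,s+t)\le m(b,t)+\E(X^a(s,0)-b)^+.
\]
Choose $r\in(0,1)$ with $T'=T+r^2T'$. Put $\eps_k=r^k\eps$ and $m_k=m(\eps_k^2,T'\eps_k^2)$. By \eqref{scale} and Lemma \ref{small}(i), for $\eps$ small and all $k\ge0$,
\[
m_k\le m_{k+1}+\eps_k^2\,\E(v_{\eps_k}(T,0)-r^2)^+\le m_{k+1}+\eps_k^2\,e^{-N/\eps}.
\]
Since $m_k\le\eps_k^2\to0$ and $\sum_k\eps_k^2\le1$ for small $\eps$, (i) follows.

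We have $X^a\le aZ$, where $Z$ starts from $1$. By \eqref{fact}, every moment of $V_a/a$ is bounded uniformly in $a$. Let $N<N'<\kappa$, and use Theorem \ref{cost} to choose $T$ with $\kappa(T)>N'$. By \eqref{local}, restarted at time $1$, and by (i),
\[
\P(V_a>0)\le C\,m(a,1)\le Ce^{-N'/\sqrt a}
\]
for small $a$. H\"older's inequality completes the proof.
\end{proof}

\section{The tail of the reaching time}

From now on $\sigma=1$. Let $Z^1$ be the linear solution on $\R$ with datum $1$. By \cite[Corollary 1.4]{GL}, which builds on \cite{DT},
\begin{equation}\label{GL}
\lim_{t\to\infty}\frac1t\log\E\,Z^1(t,0)^p=\gamma(p):=\frac{p^3-p}{24},\qquad p>0.
\end{equation}
We note that $p\gamma'(p)-\gamma(p)=p^3/12$. The minimum of $\gamma$ is attained at $p_*=1/\sqrt3$, and we set
\[
\lambda=-\gamma(p_*)=\frac{p_*^3}{12}=\frac1{36\sqrt3}.
\]

\begin{theorem}\label{tail}
Let $\sigma=1$.
\begin{itemize}
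\item[(i)] Let $\O=\R$, and let $x\ge0$ be deterministic, bounded and compactly supported, with $|x|_1>0$. Then for every $\alpha>0$
\[
\lim_{t\to\infty}\frac1t\log\P(\tau>t)=-\frac1{36\sqrt3}.
\]
\item[(ii)] Let $\O=(0,L)$ and $x=1$. For each $\delta>0$ there is $L_\delta$ such that, for all $L\ge L_\delta$ and all $\alpha>0$,
\[
-\lambda-\delta\le\liminf_{t\to\infty}\frac1t\log\P(\tau>t)\le\limsup_{t\to\infty}\frac1t\log\P(\tau>t)\le-\lambda.
\]
\end{itemize}
\end{theorem}

In control terms, the probability that sliding has not yet begun decays exponentially, and on the line no increase of the gain improves the rate. For the proof, let $M(t)=|Z(t)|_1$, where $Z$ is the linear solution on $\R$ with datum $\chi$.

\begin{Lemma}\label{M}
For $0<p<1$ we have $t^{-1}\log\E M(t)^p\to\gamma(p)$ as $t\to\infty$.
\end{Lemma}

\begin{proof}
By the symmetry of $\mathcal Z$, $M(t)$ has the law of $\int_0^1Z^1(t,y)\,dy$. Concavity and stationarity give $\E M(t)^p\ge\E Z^1(t,0)^p$. Conversely, put
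\begin{equation}\label{mu}
\mu=\min_{\xi,y\in[0,1]}\mathcal Z(t+1,\xi|t,y)>0.
\end{equation}
This variable is independent of $\F_t$, and its law does not depend on $t$. Since $Z^1(t+1,0)\ge\mu\int_0^1Z^1(t,y)\,dy$, we get $\E M(t)^p\le C\,\E Z^1(t+1,0)^p$. Now use \eqref{GL}.
\end{proof}

A large value of $M(t)$ does not imply $\tau>t$, since the relay may extinguish the solution at an intermediate time. We therefore construct a block of fixed size which reproduces its initial profile and can be repeated.

\begin{Lemma}\label{block}
Let $\alpha=1$, $0<p<1$ and $\delta>0$. There are $R,K_0,c>0$ such that the solution on $(-R,R)$ with datum $K\chi$ satisfies
\[
\P(\tau>t)\ge c\,e^{-(p^3/12+\delta)t}\qquad\text{whenever}\quad K\min\big(1,e^{(\gamma'(p)-\delta)t}\big)\ge K_0.
\]
\end{Lemma}

\begin{proof}
We may assume $\delta\le1/8$. Put $g=\gamma'(p)-\delta/2$ and $I=p^3/12+\delta/2$, so that $I-g\le1/4$.

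Under the probability with density $M(n)^p/\E M(n)^p$, the variable $n^{-1}\log M(n)$ tends to $\gamma'(p)$ in probability. This follows from Chebyshev's inequality and Lemma \ref{M} at exponents slightly above and below $p$. Restricting to $|n^{-1}\log M(n)-\gamma'(p)|\le\delta/4$ and returning to $\P$, we get for large integers $n$
\[
\P(M(n)\ge e^{gn})\ge\tfrac12\,e^{-p(\gamma'(p)+\delta/4)n}\,\E M(n)^p\ge e^{-In}.
\]

The expected mass of $Z(n)$ outside $[-n,n]$ is at most $Ce^{-n/2}$. So this mass exceeds $\frac12e^{gn}$ with probability at most $Ce^{-n/2-gn}\le\frac12e^{-In}$. Hence there is an integer $j$, with $-n\le j<n$, such that
\[
\P\Big(\int_j^{j+1}Z(n,\xi)\,d\xi\ge\frac{e^{gn}}{4n}\Big)\ge\frac{e^{-In}}{4n}.
\]
Choose $c_1>0$ with $\P(\mu\ge c_1)\ge\frac12$, where $\mu$ is given by \eqref{mu}. One more unit of time gives
\[
\P\Big(Z(n+1)\ge\frac{c_1e^{gn}}{4n}\,\chi(\cdot-j)\Big)\ge\frac{e^{-In}}{8n}.
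\]
The reflection $\xi\mapsto j+1-\xi$ exchanges $\chi$ and $\chi(\cdot-j)$, so the same bound holds for the return trip. Put $T=2n+2$. For $n$ large the powers of $n$ are absorbed by the remaining $\delta/2$, and
\[
\P\big(Z(T)\ge2e^{(\gamma'(p)-\delta)T}\chi\big)\ge2e^{-(p^3/12+\delta)T}.
\]

Fix such an $n$. If $X$ is the solution on $(-R,R)$ from $K\chi$, then $X/K$ has datum $\chi$ and gain $1/K$. By \eqref{pert} and Proposition \ref{well}(iii), $X(T)/K\to Z(T)$ uniformly on $[0,1]$, in probability, as $R,K\to\infty$. Thus there are $R,K_0$ such that for all $K\ge K_0$
\[
\P\big(X(T)\ge Ke^{(\gamma'(p)-\delta)T}\chi\big)\ge e^{-(p^3/12+\delta)T}.
\]
We apply this $\lceil t/T\rceil$ times, restarting at the multiples of $T$. By the hypothesis on $K$, the amplitude is at least $K_0$ at the beginning of each step.
\end{proof}

\begin{Corollary}\label{survive}
Let $\alpha=1$. For each $\delta>0$ there are $R_\delta,c_\delta>0$ such that, for all $\ell\in(0,1]$ and $t>0$, the solution on $(-R_\delta,R_\delta)$ with datum $B_\ell$ satisfies
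\[
\P(\tau>t)\ge c_\delta\exp\big(-C_0/\ell-(\lambda+\delta)t\big).
\]
\end{Corollary}

\begin{proof}
Choose $p\in(p_*,1)$ and $0<\delta'<\gamma'(p)$ with $p^3/12+\delta'\le\lambda+\delta$. For these values the condition in Lemma \ref{block} is just $K\ge K_0$. We pass from $B_\ell$ to $B_1$ by Lemma \ref{steer}(ii), then from $B_1$ to $K_0\chi$ by Lemma \ref{steer}(i) with $\eps=1$, and then apply Lemma \ref{block}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}]
Dividing by $\alpha$, we may take the gain to be $1$ and the datum to be $x/\alpha$. By \eqref{mass}, restarted at time $t$, we have $\P(\tau>t+1\,|\,\F_t)\le\min(1,2|X(t)|_1)$. Hence
\begin{equation}\label{frac}
\P(\tau>t+1)\le2\,\E|X(t)|_1^p,\qquad0<p<1.
\end{equation}
The datum is dominated by a finite positive combination of translates of $\chi$, and $X$ is dominated by the corresponding linear solution on $\R$. Since $r\mapsto r^p$ is subadditive, the right side of \eqref{frac} is at most $C\,\E M(t)^p$. Lemma \ref{M} with $p=p_*$ gives both upper bounds.

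In case (i), $X(1)\ge B_1$ with positive probability by Lemma \ref{steer}(i), and Corollary \ref{survive} gives the lower bound. In case (ii) we take $L_\delta=2R_\delta$ and apply that corollary, centred at $L/2$, with $\ell=\min(1,\alpha^{-1/2})$.
\end{proof}

\section{Sliding mode control on a long interval}

For $\theta\in(1,\infty]$ put
\[
T_\theta=\inf\{T>1:\kappa(T)>\kappa/\theta\}.
\]
By Theorem \ref{cost}, $T_\theta$ is finite, $T_\infty=1$, and $T_\theta\to\infty$ as $\theta\downarrow1$. We can now state the main result.

\begin{theorem}\label{main}
Let $\O=(0,L)$, $x=1$, $\sigma=1$ and $\alpha=\alpha(L)>0$. The following limits hold in probability as $L\to\infty$.
\begin{itemize}
\item[(i)] If $\alpha$ is bounded above and $\log(1/\alpha)/\log L\to\beta\in[0,\infty)$, then
\[
\frac\tau{\log L}\to\frac{12}{p^3},\qquad\text{where }p>0\text{ solves }2\beta p^3+3p^2=1.
\]
In particular $\tau/\log L\to36\sqrt3$ for every fixed gain.
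\item[(ii)] If $\alpha\to\infty$ and $\kappa\sqrt\alpha/\log L\to\theta\in[0,1]$, then
\[
\frac\tau{\log L}\to36\sqrt3\,(1-\theta).
\]
\item[(iii)] If $\kappa\sqrt\alpha/\log L\to\theta\in(1,\infty]$, then $\alpha\tau\to T_\theta$.
\end{itemize}
\end{theorem}

So the deterministic design rule $\tau\approx1/\alpha$ is asymptotically exact for $\alpha\gg\log^2L$. It gives the right order of magnitude for $\theta>1$, and it fails for $\theta<1$.

\begin{proof}[Proof of Theorem \ref{main}]
We work with $Y=X/\alpha$. It has gain $1$, constant datum $a=1/\alpha$ and the same reaching time. We write $a=\eps^2$, and begin with one general upper bound and one general lower bound.

By comparison with $X^a$,
\[
Y(2)\le\sum_{0\le j<L}V_{a,j}\,\chi(\cdot-j),\qquad V_{a,j}=\max_{[j,j+1]}X^a(2).
\]
Comparison with the linear equation on $\R$ then gives $|Y(2+t)|_1\le\sum_jV_{a,j}M_j(t)$. Here each $V_{a,j}$ has the law of $V_a$, and each $M_j(t)$ has the law of $M(t)$ and is independent of $\F_2$. By \eqref{frac} and subadditivity,
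\begin{equation}\label{upper}
\P(\tau>t+3)\le4L\;\E V_a^p\;\E M(t)^p,\qquad0<p<1,\ L\ge1.
\end{equation}

Next fix a length $D$. Let $\Pi_L$ be the probability that the solution with gain $1$ and datum $a$, on an interval of length $D$, is nonzero at a given time $t_L$. The interval $(0,L)$ contains $\lfloor L/D\rfloor$ disjoint intervals of this length. The solutions on them are independent, and $Y$ dominates each of them. Therefore
\begin{equation}\label{lower}
L\,\Pi_L\to\infty\quad\Longrightarrow\quad\P(\tau>t_L)\to1.
\end{equation}
In each application, $D$ is taken large enough to contain the intervals provided by the lemmas.

\medskip
(i) Let $p\in(0,p_*]$ be as in the statement and put $s_*=12/p^3$. The equation for $p$ gives
\[
1+\beta p+s_*\gamma(p)=0,\qquad\beta+s_*\gamma'(p)=0.
\]
By \eqref{upper} and Lemmas \ref{first}(ii) and \ref{M},
\[
\P(\tau>s\log L+3)\le L^{1+\beta p+s\gamma(p)+o(1)}.
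\]
This tends to zero for $s>s_*$, because $\gamma(p)<0$.

Let now $0<s<s_*$ and $t_L=s\log L$. If $\beta=0$, then $s_*=1/\lambda$. Since $a\ge\ell^2$ for a fixed $\ell\in(0,1]$, Corollary \ref{survive} gives $\Pi_L\ge cL^{-(\lambda+\delta)s}$, and \eqref{lower} applies for small $\delta$. If $\beta>0$, choose $\delta$ so small that
\[
\beta+s(\gamma'(p)-\delta)>0,\qquad s(p^3/12+\delta)<1.
\]
By the first inequality, Lemma \ref{block} applies with $K=a=L^{\beta+o(1)}$ and $t=t_L$ for large $L$. By the second, $L\,\Pi_L\to\infty$.

\medskip
(ii) Here $\eps\to0$ and $\kappa/\eps=(\theta+o(1))\log L$. For $0<N<\kappa$ and $s>0$, \eqref{upper} with $p=p_*$ and Lemma \ref{first}(ii) give
\[
\P(\tau>s\log L+3)\le L^{1-\theta N/\kappa-\lambda s+o(1)}.
\]
If $s>(1-\theta)/\lambda$, this tends to zero for $N$ close to $\kappa$. For $\theta=1$ nothing more is needed.

Let $\theta<1$, $0<s<(1-\theta)/\lambda$ and $t_L=s\log L$. Fix $\delta>0$ and put $\Lambda=C_0/\delta$. By \eqref{bump} there are $h$ and $s_0$ with $\En(h)\le\kappa+\delta$ and $u^h(s_0)\ge2B_\Lambda$. Apply Lemma \ref{small}(ii) with $\rho=\Lambda^2$, and rescale by \eqref{scale}. For small $\eps$, the solution on $(-\eps R,\eps R)$ with datum $\eps^2$ is above $B_{\eps\Lambda}$ at time $\eps^2s_0$ with probability at least $e^{-(\kappa+2\delta)/\eps}$. Restart at that time and use Corollary \ref{survive} with $\ell=\eps\Lambda\le1$. We obtain
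\[
\Pi_L\ge c_\delta\,e^{-(\kappa+3\delta)/\eps-(\lambda+\delta)t_L}=L^{-\theta(1+3\delta/\kappa)-(\lambda+\delta)s+o(1)}.
\]
Since $\theta+\lambda s<1$, \eqref{lower} applies for small $\delta$.

\medskip
(iii) Here $\eps\to0$ and $\eps\log L\to\kappa/\theta$. Let $T_\theta<T<T'<T''$ and choose $N$ with $\kappa/\theta<N<\kappa(T)$. By Lemma \ref{first}(i), $\E|Y(T'\eps^2)|_1\le Le^{-N/\eps}$ for large $L$. Restarting at that time, we get from \eqref{mass}
\[
\P(\alpha\tau>T'')\le\frac{2Le^{-N/\eps}}{(T''-T')^2\eps^4}.
\]
This tends to zero, because $\eps$ times the logarithm of the right side tends to $\kappa/\theta-N<0$.

Finally let $0<T<T_\theta$, $T\ne1$, and $t_L=T\eps^2$. If $u^h(T,0)>0$, then Lemma \ref{small}(ii) and scaling give $\Pi_L\ge\pi_\eps(h)$ for large $L$. For $T<1$ we take $h=0$, so that $\Pi_L\ge\frac14$. For $1<T<T_\theta$, strict monotonicity gives $\kappa(T)<\kappa/\theta$. After a translation we can then choose $h$ with $u^h(T,0)>0$ and $\En(h)<\kappa/\theta$, and
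\[
\eps\log(L\,\pi_\eps(h))\to\kappa/\theta-\En(h)>0.
\]
In both cases \eqref{lower} gives $\P(\alpha\tau>T)\to1$.
\end{proof}

Since $\tau$ is nonincreasing in $\alpha$, the theorem determines the gain needed to meet a deadline. To first order, this gain does not depend on the deadline.

\begin{Corollary}
In the setting of Theorem \ref{main}, for every fixed $t_0>0$,
\[
\lim_{L\to\infty}\P(\tau\le t_0)=
\begin{cases}
0&\text{if }\limsup\alpha/\log^2L<\kappa^{-2},\\
1&\text{if }\liminf\alpha/\log^2L>\kappa^{-2}.
\end{cases}
\]
\end{Corollary}

\begin{Remark}
By \eqref{scale}, the results carry over to any fixed $\sigma>0$ and constant datum $x_0>0$. The reaching time at fixed gain becomes asymptotic to $36\sqrt3\,\sigma^{-4}\log L$, and the critical gain becomes $x_0\sigma^4\kappa^{-2}\log^2L$. The equation with $\Delta$ in place of $\frac12\Delta$, as written in \cite{BBT}, reduces to \eqref{eq} by a change of time. Its reaching time at fixed gain is asymptotic to $72\sqrt3\,\sigma^{-4}\log L$.
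\end{Remark}

\begin{Remark}
The constant $\kappa$ is characterized by \eqref{kappa}, but we have no closed formula for it. At the critical value $\theta=1$ we prove only that $\tau=o(\log L)$. The explicit constants rely on \eqref{GL}, and so on the noise being white with a linear coefficient.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{AJRS} T. Alberts, C. Janjigian, F. Rassoul-Agha, T. Sepp\"al\"ainen, The Green's function of the parabolic Anderson model and the continuum directed polymer, arXiv:2208.11255.

\bibitem{BBT} V. Barbu, S. Bonaccorsi, L. Tubaro, Stochastic differential equations with variable structure driven by multiplicative Gaussian noise and sliding mode dynamic, arXiv:1504.06439.

\bibitem{BD} A. Budhiraja, P. Dupuis, A variational representation for positive functionals of infinite dimensional Brownian motion, \emph{Probab. Math. Statist.} 20 (2000), 39--61.

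\bibitem{BDM} A. Budhiraja, P. Dupuis, V. Maroulas, Large deviations for infinite dimensional stochastic dynamical systems, \emph{Ann. Probab.} 36 (2008), 1390--1420.

\bibitem{CJK} D. Conus, M. Joseph, D. Khoshnevisan, On the chaotic character of the stochastic heat equation, before the onset of intermittency, \emph{Ann. Probab.} 41 (2013), 2225--2260.

\bibitem{DZ} G. Da Prato, J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

\bibitem{DT} S. Das, L.-C. Tsai, Fractional moments of the stochastic heat equation, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57 (2021), 778--799.

\bibitem{DP} C. Donati-Martin, E. Pardoux, White noise driven SPDEs with reflection, \emph{Probab. Theory Related Fields} 95 (1993), 1--24.

\bibitem{GKV} J. Geiger, G. Kersting, V. A. Vatutin, Limit theorems for subcritical branching processes in random environment, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39 (2003), 593--620.

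\bibitem{G} B. Gess, Finite time extinction for stochastic sign fast diffusion and self-organized criticality, \emph{Comm. Math. Phys.} 335 (2015), 309--344.

\bibitem{GL} P. Ghosal, Y. Lin, Lyapunov exponents of the SHE under general initial data, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 59 (2023); numbering as in arXiv:2007.06505.

\bibitem{HKY} B.-S. Han, K. Kim, J. Yi, Instantaneous shrinking of supports for stochastic PDEs, arXiv:2609.01984.

\bibitem{I} I. Iscoe, On the supports of measure-valued critical branching Brownian motion, \emph{Ann. Probab.} 16 (1988), 200--221.

\bibitem{KKM} D. Khoshnevisan, K. Kim, C. Mueller, On the valleys of the stochastic heat equation, arXiv:2211.02795.

\bibitem{LT} Y. Lin, L.-C. Tsai, Short time large deviations of the KPZ equation, \emph{Comm. Math. Phys.} 386 (2021), 359--393.

\bibitem{M} C. Mueller, On the support of solutions to the heat equation with noise, \emph{Stochastics Stochastics Rep.} 37 (1991), 225--245.

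\bibitem{MMQ} C. Mueller, L. Mytnik, J. Quastel, Effect of noise on front propagation in reaction-diffusion equations of KPP type, \emph{Invent. Math.} 184 (2011), 405--453; numbering as in arXiv:0902.3423.

\bibitem{NP} D. Nualart, E. Pardoux, White noise driven quasilinear SPDEs with reflection, \emph{Probab. Theory Related Fields} 93 (1992), 77--89.

\bibitem{S} T. Shiga, Two contrasting properties of solutions for one-dimensional stochastic partial differential equations, \emph{Canad. J. Math.} 46 (1994), 415--437.

\bibitem{W} J. B. Walsh, An introduction to stochastic partial differential equations, Lecture Notes in Math. 1180, Springer, 1986, 265--439.

\end{thebibliography}
\end{document}
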